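# Smoothing risk versus location accuracy for one-sided change-point estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump in the $\nu$th derivative of a regression function can be located by maximizing the difference of a right and a left linear smoother. For $\nu\ge2$, equidistant design and normal errors, it is determined how accurate this estimator can be, given the risk of the smoothers. For translation invariant but otherwise arbitrary weights, the attainable pairs of rates are found up to constant factors. The trade-off is discontinuous: once the location error has to be $o(n^{-1/(2\nu)})$, the smallest possible smoothing risk jumps by a power of $n$. For weights that vary freely with position but reproduce polynomials of degree $\nu+1$, the boundary of the attainable exponents is found as well. In neither class can rate optimal smoothers locate the change at the minimax rate. In the second class, smoothers with polynomially decreasing risk can do so if and only if $\nu=2$. The range of $p$ for which an unknown change-point leaves the $L^p$ rate of derivative estimation intact is obtained as a consequence.

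*Key words and phrases.* Anti-concentration, change of curvature, jump size, lower bound, one-sided kernel, two-step procedure.

## 1. Introduction

Müller (1992) proposed to estimate a derivative $g^{(\nu)}$ separately from the right and from the left, and to place the change-point where the difference is largest. One device then yields the curve, the location of the change and its size. With bandwidth $b$ and kernels having zeros of order $\mu\ge1$ at their endpoints, his location rate is $b(nb^{2\nu+1})^{-1/(2\mu+2\nu)}$.

Other choices of smoothers have improved this rate. Loader (1996) reached $n^{-1}$ for $\nu=0$, and Huh and Carrière (2002) reached $n^{-1/(2\nu+1)}$ by local polynomial fits. Huh and Park (2004) observed that such fits converge faster when $\nu$ is odd. For a smooth part with $k+\nu$ derivatives and $\nu\ge1$, the minimax rate is $n^{-(k+1)/(2k+2\nu+1)}$; see Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) for closely related models. The latter authors, like Cheng and Raimondo (2008), attain it by the zero crossing of a two-sided filter.

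These results concern particular smoothers or else all estimators. They leave open how far the comparison of one-sided smoothers can be taken, and whether smoothers that locate well can still smooth well. A related conflict, between detection and localization of step edges, was studied by Canny (1986) through a local approximation.

The observations considered here are

$$\text{(M1)}\qquad y_i=g(t_i)+\varepsilon_i,\qquad t_i=(i-\tfrac12)/n,\quad 1\le i\le n,$$

with independent $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$. Fix integers $\nu\ge2$ and $k\ge2$ and a jump size $\Delta>0$. With $e_l(x)=x_+^l/l!$, assume

$$\text{(M2)}\qquad g=f+\Delta e_\nu(\cdot-\tau),\qquad f\in\mathcal F,\quad\tau\in Q_0 .$$

Here $\mathcal F$ consists of all $f\in\mathscr C^{k+\nu}([0,1])$ whose derivatives of orders $0,\dots,k+\nu$ are bounded by a constant $L>0$. The set $Q_0$ is a nondegenerate closed interval in the interior of $Q=[b_0,1-b_0]$, where $0<b_0<1/2$. Put

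$$\theta=\frac1{2k+2\nu+1},\qquad a=n^{-\theta}.$$

Thus $a^k$ is the optimal rate for smoothing and $a^{k+1}$ is the optimal rate for location.

Two classes of smoothers are introduced in Section 2. The main results, Theorems 3.1 and 3.2, describe the attainable rates in each class. Section 4 deals with $L^p$ convergence, and Section 5 gives an example. Proofs are collected in Sections 6 and 7.

## 2. One-sided smoothers and their profiles

Let $S$ be the set of midpoints $s_j=j/n$ lying in $Q$. For each $s\in S$ let $w(s)\in\mathbb R^n$ be nonrandom weights, which may depend on $n$ in any way. Define

$$\hat g_+(s)=\sum_{t_i>s}w_i(s)y_i,\qquad \hat g_-(s)=-\sum_{t_i\le s}w_i(s)y_i,\qquad\hat\Delta(s)=\hat g_+(s)-\hat g_-(s),\tag{2.1}$$

and let $\hat\tau$ be the smallest maximizer of $\hat\Delta$ on $S$. The *smoothing risk* is evaluated in the absence of a change, that is, for $g=f$:

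$$R_n^2=\max_\pm\ \max_{s\in S}\ \sup_{f\in\mathcal F}E\{\hat g_\pm(s)-f^{(\nu)}(s)\}^2 .$$

For positive sequences $h=h_n$ and $r=r_n$, the smoothers *attain* $(h,r)$ if

$$\hat\tau-\tau=O_p(h)\quad\text{and}\quad R_n=O(r).$$

All $O_p$ statements are uniform in $f\in\mathcal F$ and $\tau\in Q_0$. The two classes are defined by the following conditions.

(W1) $w_i(s_j)=w_{i-j}$ for a sequence $(w_i)$ that vanishes for $|i|\ge nb_0$.

(W2) For each polynomial $g$ of degree at most $\nu+1$, $\max_{s\in S}|E\hat g_\pm(s)-g^{(\nu)}(s)|=O(1/n)$.

Condition (W1) imposes neither moment conditions nor regularity. Condition (W2) allows kernel and bandwidth to change from point to point. Müller's smoothers satisfy both, their discretization error for polynomials being $O(n^{-2}b^{-\nu-1})$. So do one-sided local polynomial fits of degree at least $\nu+1$ with a common bandwidth.

The weights used for the upper bounds are generated by smooth functions $m$, called *profiles*:

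$$w_i[m]=(-1)^{\nu+1}n^\nu D^{\nu+1}m(t_i),\qquad Dm(x)=m\big(x+\tfrac1{2n}\big)-m\big(x-\tfrac1{2n}\big).\tag{2.2}$$

The response of these weights to a unit jump at $\tau$ is approximately $m(\tau)$.

Fix even $\mathscr C^\infty$ functions $\varphi$ and $q$, supported in $[-\frac12,\frac12]$, such that for some $0<u_0<1/16$:

- $\int_0^\infty x^l\varphi(x)\,dx=\int_0^\infty x^lq(x)\,dx=0$ for $0\le l\le k-2$;
- $\varphi(x)=1$ exactly when $|x|\le u_0$, $\varphi$ is nonincreasing on $[0,\frac14]$, and $\varphi\le\frac12$ outside $[-\frac18,\frac18]$;
- $q(x)=x^2$ for $|x|\le\frac14$.

To obtain them, start from functions of the required shape and correct the moments by a polynomial multiple of a fixed bump on $(\frac14,\frac12)$. If the initial $\varphi$ is supported in $[-2u_0,2u_0]$, its correction is $O(u_0)$, so a small $u_0$ suffices.

For $h\ge a^{k+1}$ put

$$\kappa=a^{k-1}/(8\|q\|_\infty h),$$

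so that $\kappa a^2\|q\|_\infty\le\frac18$, and define

$$m_1(x)=\varphi(x/a)-\kappa a^2q(x/a),\qquad m_2(x)=\kappa h^2\sum_{l\in\mathbb Z}\varphi(lh/b)\,q(x/h-l).\tag{2.3}$$

The curvature of $m_1$ at the origin helps location but biases the smoothers. Adding the oscillation $m_2$ removes this bias, since $m_1+m_2=1$ near the origin, and increases the variance instead.

## 3. Attainable rates for smoothing and location

**THEOREM 3.1.** *Assume* (M1) *and* (M2), *and let $h\to0$, $r\to0$.*

(i) *If $\liminf nh^{2\nu}>0$, then $(h,r)$ is attained by smoothers satisfying* (W1) *if and only if*

$$a^k+\frac{a^{k-1}}{nh^{2\nu}}=O(r).\tag{3.1}$$

(ii) *If $nh^{2\nu}\to0$, then $(h,r)$ is attained by smoothers satisfying* (W1) *if and only if*

$$a^{k-1}/h=O(r).\tag{3.2}$$

At $h=n^{-1/(2\nu)}$ the left sides of (3.1) and (3.2) differ by a factor of order $n^{1/(2\nu)}$. Any improvement in the order of the location error beyond this point, however slight, therefore costs a power of $n$ in smoothing risk. Two special cases follow directly.

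**COROLLARY 3.1.** *Under* (M1), (M2) *and* (W1), *the best location rate compatible with $R_n=O(a^k)$ is $a^{1+k/\nu}$. The location rate $n^{-\alpha}$ is compatible with $R_n\to0$ if and only if $\alpha\le1/(2\nu)$ or $\alpha<(k-1)\theta$. In particular, the minimax rate $a^{k+1}$ is not.*

The next result shows how far the rates for location and jump size in Corollaries 3.1 and 3.2 of Müller (1992) can be improved together.

**COROLLARY 3.2.** *Assume* (M1), (M2), *$h\to0$ and $a^k\le r\to0$. There are smoothers satisfying* (W1) *and* (W2) *with $\hat\tau-\tau=O_p(h)$ and $\hat\Delta(\hat\tau)-\Delta=O_p(r)$ if and only if $\liminf nh^{2\nu}>0$ and* (3.1) *holds.*

Without translation invariance the conflict persists, but the exponents change.

**THEOREM 3.2.** *Assume* (M1) *and* (M2), *and let $0<\alpha\le(k+1)\theta$ and $\beta>0$. If smoothers satisfying* (W2) *attain $(n^{-\alpha},n^{-\beta})$, then*

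$$\beta\le k\theta\quad\text{and}\quad\nu\alpha+\beta\le(k-1)\theta+\frac{\nu+1}{2\nu+1}.\tag{3.3}$$

*Conversely, if both inequalities are strict, the pair is attained by smoothers satisfying* (W2).

For $\alpha=(k+1)\theta$ the second inequality reads $\beta\le k\theta(3+3\nu-2\nu^2)/(2\nu+1)$. This gives:

**COROLLARY 3.3.** *Under* (M1), (M2) *and* (W2), *the minimax location rate is compatible with $R_n=O(n^{-\beta})$ for some $\beta>0$ if and only if $\nu=2$. The supremum of such $\beta$ is then $k\theta/5$, one fifth of the optimal smoothing exponent.*

## 4. Global $L^p$ convergence of two-step procedures

For $\nu=0$ and under moment conditions, Theorem 4.1(b) of Müller (1992) shows that estimating $\tau$ does not affect his $L^p$ rate when $p<2+1/k$. The analogous question for $g^{(\nu)}$ can now be answered.

For $t\in Q$, let $\check g_\pm(t)$ be defined by (2.1) with the weights of the profile $\varphi((\cdot-t)/a)$. Given any estimator $\tilde\tau\in Q$, let $\tilde g(t)=\check g_+(t)$ for $t\ge\tilde\tau$ and $\tilde g(t)=\check g_-(t)$ otherwise.

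**THEOREM 4.1.** *Assume* (M1) *and* (M2), *and let $1\le p<\infty$.*

(a) *$\int_Q|\tilde g-g^{(\nu)}|^p=O_p(a^{kp})$ if and only if $\tilde\tau-\tau=O_p(a^{kp})$.*

(b) *Some estimator of $g^{(\nu)}$ attains this rate if and only if $p\le1+1/k$.*

(c) *If $\tilde\tau=\hat\tau$ is to come from smoothers with* (W1) *and $R_n=O(a^k)$, then $\tilde g$ can attain this rate if and only if $p\le1/\nu+1/k$.*

The condition in (c) leaves only the case $p=1$, $\nu=k=2$.

## 5. Example and discussion

Consider a change of curvature, $\nu=2$, with $k=6$. The table lists exponents $\alpha$ for location and $\beta$ for smoothing. The two rows for (W2) are boundary points of the attainable region.

| Smoothers | $\alpha$ | $\beta$ |
|---|---|---|
| Müller (1992), $\mu=1$, $b=a$ | $3/17$ | $6/17$ |
| (W1), optimal smoothing | $4/17$ | $6/17$ |
| (W1), at the discontinuity | $1/4$ | $5/17$ |
| (W1), just beyond it | $1/4+\epsilon$ | $3/68-\epsilon$ |
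| (W2), optimal smoothing | $23/85$ | $6/17$ |
| (W2), optimal location | $7/17$ | $6/85$ |

For $\nu\ge2$ it is thus advisable to locate the change by a filter designed for that purpose alone, and to use one-sided smoothers afterwards. The profile $m_1$ with $h\asymp a^{k+1}$ gives such a filter.

The constructions below serve to show that the bounds are sharp, and they are not recommended for small samples. The sufficiency part of Theorem 3.1 needs only i.i.d. errors with mean zero and finite variance. The lower bounds use normality. They do not cover data-dependent weights or maximization between midpoints. Theorem 3.2 does not decide the case of equality in (3.3).

## 6. Lemmas and proofs for Section 3

Positive constants $c,C$ do not depend on $n$, $f$ or $\tau$, and $n$ is taken large. Write $\|\cdot\|$ for the Euclidean norm, and put

$$\eta(x)=(nx^{2\nu+1})^{1/2},\qquad\|w(s)\|_x^2=\sum_{|t_i-s|\le x}w_i(s)^2,\qquad\mu_l(s)=\sum_{t_i>s}w_i(s)\frac{(t_i-s)^l}{l!}.$$

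The first lemma is the usual device of hiding a small singularity in the smooth part; compare Goldenshluger, Tsybakov and Zeevi (2006).

**LEMMA 6.1.** *Let $\pi(x)=\sum_{l\le\nu+1}c_lx^l$ with $|c_l|\le\gamma a^{k+\nu-l}$, and let $\tau\in Q$. If $\gamma$ is small enough, there is an $f\in\mathcal F$ vanishing on $[0,\tau]$ such that*

$$\sum_i\{f(t_i)-\pi(t_i-\tau)1_{\{t_i>\tau\}}\}^2\le C\gamma^2 .$$

PROOF. Take $f(t)=\zeta((t-\tau)/a)\pi(t-\tau)$, where $\zeta$ is smooth, $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. By Leibniz's rule, the derivatives of $f$ up to order $k+\nu$ are at most $C\gamma$ in absolute value. The sum has $O(na)$ nonzero terms, each $O(\gamma^2a^{2k+2\nu})$. □

Two normal laws with covariance $\sigma^2I$ and means $x,x'$ have total variation distance at most $\|x-x'\|/(2\sigma)$. Suppose $\hat\tau-\tau=O_p(h)$. After multiplying $h$ by a constant, $P(|\hat\tau-\tau|\le h)\ge0.9$ throughout (M2). By Lemma 6.1 there is then a fixed $\gamma>0$ such that, for $\tau\in Q_0$ and $|\lambda|\le\gamma a^{k-1}$,

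$$P(|\hat\tau-\tau|\le h)\ge0.8\quad\text{when}\quad g=g_{\tau,\lambda}:=\Delta e_\nu(\cdot-\tau)+\lambda e_{\nu+1}(\cdot-\tau).\tag{6.1}$$

**LEMMA 6.2.** *For all smoothers, $\|w(s)\|\le CR_n$, $|\mu_l(s)-1_{\{l=\nu\}}|\le CR_n$ for $l\le\nu+1$, and $R_n\ge ca^k$. Moreover, for $|s-\tau|\le x$ and $j\in\{\nu,\nu+1\}$,*

$$\sum_iw_i(s)e_j(t_i-\tau)=\sum_{l\le j}\mu_l(s)\frac{(s-\tau)^{j-l}}{(j-l)!}+O\big(x^{j-\nu}\eta(x)\|w(s)\|_x\big).\tag{6.2}$$

PROOF. The first bound follows from the variance, and the second from the bias at $f(t)=L(t-s)^l/l!$.

For the third, apply Lemma 6.1 at $\tau=s$ with $\pi(x)=\gamma a^kx^\nu/\nu!$. Both $f$ and $\pi(\cdot-s)$ belong to $\mathcal F$. Their $\nu$th derivatives at $s$ differ by $\gamma a^k$, while the corresponding means of $\hat g_+(s)$ differ by at most $C\gamma\|w(s)\|$. Hence $\gamma a^k\le CR_n$.

The sum on the right of (6.2) equals $\sum_{t_i>s}w_i(s)(t_i-\tau)^j/j!$. It differs from the left side only through the design points between $s$ and $\tau$. There are at most $2nx$ of these, and the Cauchy–Schwarz inequality gives the remainder. □

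The main tool for Theorem 3.1 is an inequality for the maxima of a moving average over two neighbouring blocks. Belloni, Fang and Shen (2024) bound the concentration of a difference of Gaussian maxima in terms of $(1-\bar\rho)^{-1}$, where $\bar\rho$ is the largest cross-correlation. Here $\bar\rho$ can be very close to 1, and the moving average structure has to be used. Smoothing the maximum before integrating by parts is standard; see Chernozhukov, Chetverikov and Kato (2015).

**LEMMA 6.3.** *Let $1\le M\le N$ be integers, let $w\ne0$ vanish outside $[-N,N]$, and let $Z_s=\sum_iw_{i-s}\varepsilon_i$ with independent standard normal $\varepsilon_i$. Put $A=\{-M,\dots,M\}$, $B=A+3M$, $\Lambda=\log(3M)$ and*

$$\rho(x)=e^{-|x|/M}+M/N,\qquad\mathcal E=\sum_i\rho(i)w_i^2 .$$

*Then, with an absolute constant $C$, for all $\delta>0$,*

$$P\Big(\Big|\max_BZ-\max_AZ\Big|\le\delta\Big)\le C\delta\Big(\frac{\|w\|}{\mathcal E}+\frac{\Lambda^{3/4}}{\sqrt{\mathcal E}}\Big).$$

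PROOF. Regard all vectors as indexed by a cycle of length greater than $20N$, and write $x^s_i=x_{i-s}$. Throughout, $s,t\in A\cup B$.

*Step 1: an auxiliary filter.* Let $\chi(x)=M^{-1}\int_0^x\rho$, $v_i=\chi(i)w_i$ and $\chi_{st}(i)=\chi(i-s)-\chi(i-t)$. Note that $\rho\le2$, that $|\chi|\le7$ on $[-6N,6N]$, and that $\rho(x+y)\le e^{|y|/M}\rho(x)$. Hence, with $C_0=5e^4$,

$$|\chi_{st}|\le C_0\rho,\qquad e^{-4}\mathcal E\le\sum_i\rho(i)(w_i^s)^2\le e^4\mathcal E,$$

and $\chi_{st}\ge e^{-4}\rho$ if $s\in A$ and $t\in B$.

Define a real vector $u$ through its discrete Fourier transform, by

$$\hat u\,\overline{\hat w}=\tfrac12\big(\hat v\,\overline{\hat w}-\overline{\hat v}\,\hat w\big),$$

with $\hat u=0$ where $\hat w=0$. Then $|\hat u|\le|\hat v|$. Parseval's identity gives

$$\langle u^s,w^t\rangle=\tfrac12\sum_i\chi_{st}(i)w_i^sw_i^t=-\langle u^t,w^s\rangle,\qquad|\langle u^s,w^t\rangle|\le C\mathcal E.\tag{6.3}$$

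Since $v^s-v^t=\chi(\cdot-s)(w^s-w^t)+\chi_{st}w^t$, it also gives

$$\|u\|\le C\|w\|,\qquad\|u^s-u^t\|\le\|v^s-v^t\|\le7\|w^s-w^t\|+C\sqrt{\mathcal E}.\tag{6.4}$$

Let $\Gamma$ be the diagonal matrix with entries $C_0\rho(i)/2$, so that $\|\Gamma w^s\|\le C\sqrt{\mathcal E}$. For $s\in A$ and $t\in B$, (6.3) yields

$$\begin{aligned}\langle w^t-w^s,\ u^s+u^t+\Gamma(w^t-w^s)\rangle&\ge\sum_i\chi_{st}(i)\{w_i^sw_i^t+\tfrac12(w_i^t-w_i^s)^2\}\\&=\tfrac12\sum_i\chi_{st}(i)\{(w_i^s)^2+(w_i^t)^2\}\ge e^{-8}\mathcal E.\end{aligned}\tag{6.5}$$

*Step 2: its output at a maximizer.* Let $Y_s=\langle u^s,\varepsilon\rangle$, and let $\hat s$ be the almost surely unique maximizer of $Z$ on one of the blocks. For $s$ in that block, $\omega=\pm1$ and $\lambda=\Lambda^{-1/2}\le1$, put $X_{s\omega}=Z_s+\lambda\omega Y_s$. By (6.3) and (6.4),

$$E(X_{s\omega}-X_{t\omega'})^2\le(1+C\lambda^2)\|w^s-w^t\|^2+C\lambda\mathcal E1_{\{s\ne t\}}+C\lambda^2(\omega-\omega')^2\|w\|^2 .$$

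These increments are dominated by those of $(1+C\lambda^2)Z_s+C\sqrt{\lambda\mathcal E}\,\xi_s+C\lambda\|w\|\omega\xi$, where $\xi_s$ and $\xi$ are further independent standard normal variables.

The Sudakov–Fernique inequality states that, for centered Gaussian vectors, domination of all increment variances implies domination of the expected maxima [Adler and Taylor (2007), Theorem 2.2.3]. As $\max X\ge\max Z+\lambda|Y_{\hat s}|$ and $E\max Z\le\|w\|\sqrt{2\Lambda}$, it follows that

$$E|Y_{\hat s}|\le C\big(\lambda\|w\|\sqrt\Lambda+\sqrt{\mathcal E\Lambda/\lambda}+\|w\|\big)\le C\big(\|w\|+\Lambda^{3/4}\sqrt{\mathcal E}\big).\tag{6.6}$$

*Step 3: integration by parts.* For $K>0$ let $\Phi_A=K^{-1}\log\sum_Ae^{KZ_s}$ and $p_s=e^{K(Z_s-\Phi_A)}$, $s\in A$. Define $\Phi_B$ and $p_s$, $s\in B$, likewise. As functions of $\varepsilon$, put

$$F=\Phi_B-\Phi_A,\qquad V=\sum_{A\cup B}p_su^s+\Gamma\nabla F .$$

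By the antisymmetry in (6.3),

$$\operatorname{div}\sum_Ap_su^s=K\sum_Ap_s\langle w^s,u^s\rangle-K\sum_{s,t\in A}p_sp_t\langle w^t,u^s\rangle=0,$$

and the same holds for $B$. Therefore $\operatorname{div}V=\operatorname{tr}(\Gamma\nabla^2\Phi_B)-\operatorname{tr}(\Gamma\nabla^2\Phi_A)$. Each trace is nonnegative by convexity. Its expectation is $E\langle\varepsilon,\Gamma\nabla\Phi\rangle$, and

$$E|\langle\varepsilon,\Gamma\nabla\Phi\rangle|\le E\max_s|\langle\varepsilon,\Gamma w^s\rangle|\le C\sqrt{\mathcal E\Lambda}.$$

With $H(x)=\arctan(x/\delta)$, Gaussian integration by parts gives

$$\begin{aligned}E\{H'(F)\langle\nabla F,V\rangle\}&=E\{H(F)(\langle\varepsilon,V\rangle-\operatorname{div}V)\}\\&\le CE\Big|\sum_{A\cup B}p_sY_s\Big|+C\sqrt{\mathcal E\Lambda}.\end{aligned}$$

Let $K\to\infty$ and use dominated convergence. By (6.5), and since $H'\ge1/(2\delta)$ on $[-\delta,\delta]$, the limit on the left is at least $e^{-8}\mathcal E/(2\delta)$ times the probability in question. The limit on the right is bounded by means of (6.6). □

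PROOF OF NECESSITY IN THEOREM 3.1. Lemma 6.2 gives $a^k=O(r)$. Suppose that along a subsequence $rnh^{2\nu}=o(a^{k-1})$ in case (i), or $rh=o(a^{k-1})$ in case (ii). In case (ii), replacing $h$ by $\max(h,n^{-1/2})$ preserves all assumptions. In both cases $nh\to\infty$ and $nh^{2\nu}=o(1/a)$. Hence $\eta=\eta(h)$ satisfies $\eta^2=O(h/a)=O(a^{k/\nu})$.

Enlarge $h$ so that (6.1) holds, and take $\tau\in S\cap Q_0$. Use the notation of Lemma 6.3 with $M=\lceil nh\rceil$ and $N=n$, and note that $\mathcal E\ge h\|w\|^2$. By (W1), the $\mu_l$ do not depend on $s$. Put

$$\bar\mu=\max_{l\le\nu-2}|\mu_l|=O(r),\qquad\Omega=\bar\mu h^2+\eta\sqrt{\mathcal E}.$$

By (6.2), for $g=g_{\tau,\lambda}$ and $|y|\le4M/n$,

$$E\hat\Delta(\tau+y)=\text{const}+(\Delta\mu_{\nu-1}+\lambda)y+O(\Omega)+o(|\lambda|h).\tag{6.7}$$

Assume $\mu_{\nu-1}\ge0$. Otherwise use the block $A-3M$ in place of $B$ and reverse the sign of $\lambda$ below.

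Let $W$ be the maximum of $\hat\Delta-E\hat\Delta$ on $\tau+B/n$ minus its maximum on $\tau+A/n$. Its law is symmetric, because a stationary Gaussian sequence is reversible. For $\lambda=0$, the event $|\hat\tau-\tau|\le h$ implies $W\le C\Omega$. Hence (6.1) and Lemma 6.3 give

$$0.3\le C\Omega\big(\|w\|/\mathcal E+\Lambda^{3/4}/\sqrt{\mathcal E}\big).$$

If $\Omega\le2\eta\sqrt{\mathcal E}$, then $\eta\Lambda^{3/4}\to0$ forces $\sqrt{\mathcal E}\le C\eta\|w\|$. Together with $\mathcal E\ge h\|w\|^2$, this shows that for each large $n$

$$\text{either}\quad\Omega\le2\bar\mu h^2,\qquad\text{or}\quad nh^{2\nu}\ge c\ \text{ and }\ \Omega\le Cnh^{2\nu+1}\|w\|.\tag{6.8}$$

Thus $\Omega=O(rnh^{2\nu+1})$ in case (i) and $\Omega=O(rh^2)$ in case (ii). In both cases $\Omega=o(a^{k-1}h)$.

Now take $\lambda=\gamma a^{k-1}$. By (6.7), every mean on $\tau+B/n$ exceeds every mean on $\tau+A/n$. Therefore $P(|\hat\tau-\tau|\le h)\le P(W<0)\le\frac12$, which contradicts (6.1). □

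For Theorem 3.2, stationarity is replaced by the fact that near-maximizers of a Gaussian process have nearly equal coefficient vectors. Bounds of this kind are known; see Ota (2026) and the work cited there. The following simple version suffices.

**LEMMA 6.4.** *Let $X_s=c_s+\langle v_s,\varepsilon\rangle$ on a finite index set, with $\varepsilon$ standard normal. Let $W_0=E\max_s\langle v_s,\varepsilon\rangle$, and let $\mathcal D$ be the diameter of $\{v_s:X_s\ge\max X-\delta\}$. Then $E\mathcal D\le2\sqrt{\pi\delta W_0}$.*

PROOF. Write $\Phi(\varepsilon)=\max X$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. For $u>0$, the vector $\varepsilon+u\varepsilon'$ has the law of $(1+u^2)^{1/2}\varepsilon$. Hence $E\Phi(\varepsilon+u\varepsilon')\le E\Phi(\varepsilon)+u^2W_0/2$. Keeping only two indices that realize $\mathcal D$ gives $E\Phi(\varepsilon+u\varepsilon')\ge E\Phi(\varepsilon)-\delta+uE\mathcal D/\sqrt{2\pi}$. Now optimize over $u$. □

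PROOF OF NECESSITY IN THEOREM 3.2. Lemma 6.2 gives $\beta\le k\theta$. This implies the second inequality if $\alpha\le1/(2\nu+1)$, so assume $\alpha>1/(2\nu+1)$.

Choose $h=Cn^{-\alpha}$ so that (6.1) holds. Let $T_\lambda(\tau)$ be the value of $\hat\tau$ for $g=g_{\tau,\lambda}$, using the same errors for all $\tau$ and $\lambda$. Call it *accurate* if $|T_\lambda(\tau)-\tau|\le h$. By (W2) and (6.2), for $|s-\tau|\le x$,

$$\hat\Delta(s)=\Delta-\lambda\tau+X^\lambda_s+O\big(\eta(x)\|w(s)\|_x+n^{-1}\big),\qquad X^\lambda_s=\lambda s+\langle w(s),\varepsilon\rangle.\tag{6.9}$$

*Step 1: the selected weights are large near $\tau$.* Let $\lambda_0=\gamma a^{k-1}$. If $\tau$ and $\tau+3h$ lie in $Q_0$, then with probability at least $0.6$ both $s=T_{\lambda_0}(\tau)$ and $t=T_0(\tau+3h)$ are accurate. In that event $t-s\ge h$. Add the two inequalities expressing that $s$ and $t$ are maximizers. The errors cancel, and (6.9) gives

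$$\lambda_0h\le C\eta(h)\{\|w(s)\|_{4h}+\|w(t)\|_{4h}\}+C/n .$$

Since $n\lambda_0h\to\infty$, one of the two norms is at least $\ell_0=ca^{k-1}h/\eta(h)$.

Let $\Pi(x,\ell)$ be the probability, averaged over $\tau\in Q_0$, that $T=T_\lambda(\tau)$ is accurate and $\|w(T)\|_x\ge\ell$. For one $\lambda\in\{0,\lambda_0\}$, which is fixed from now on, $\Pi(4h,\ell_0)\ge\frac14$.

*Step 2: passage to larger scales.* For a small $\epsilon>0$ put

$$x_j=4hn^{j\epsilon},\qquad\ell_j=\ell_0(n^{\epsilon/2}/\log n)^j.$$

Let $j^*\le1/\epsilon$ be the last index with $\eta(x_j)\le n^{-2\epsilon}$. The claim is that

$$\Pi(x_{j+1},\ell_{j+1})\ge\Pi(x_j,\ell_j)-o(1),\qquad j<j^*.\tag{6.10}$$

Write $x,\ell$ for the values at $j$ and $x',\ell'$ for those at $j+1$. Cover $Q_0$ by adjacent intervals $I$ of length $x'/4$. Let $S_I$ consist of the $s\in S$ within distance $h$ of $I$ for which $\|w(s)\|_{x'}<\ell'$. Let $v_s$ be the restriction of $w(s)$ to the design points within $x'/2$ of the center of $I$. For $s\in S_I$, this restriction retains all coordinates with $|t_i-s|\le x$, and $\|v_s\|\le\ell'$.

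Call $\tau\in I\cap Q_0$ *exceptional* if $T$ is accurate, $\|w(T)\|_x\ge\ell$ and $\|w(T)\|_{x'}<\ell'$. Then $T\in S_I$. By (6.9), $T$ maximizes $X^\lambda$ over $S_I$ up to $\delta=C\eta(x')\ell'$. The term $1/n$ is absorbed here because $\eta(x')\ell'\ge\eta(h)\ell_0$.

The process $X^\lambda$ does not depend on $\tau$. Apply Lemma 6.4 to it, conditionally on the errors at the discarded coordinates. This gives

$$E\mathcal D\le C\ell'\eta(x')^{1/2}(\log n)^{1/4}=o(\ell).$$

Suppose $\mathcal D\le\ell/2$, and let $v$ be the restricted weight vector of a maximizer of $X^\lambda$ over $S_I$. Then $\sum_{|t_i-\tau|\le2x}v_i^2\ge\ell^2/4$ for every exceptional $\tau$. Integrating over $\tau$ shows that the exceptional set has measure at most

$$16x\ell'^2/\ell^2=16x'/(\log n)^2=o(|I|).$$

This proves (6.10).

Consequently $\Pi(x_{j^*},\ell_{j^*})>0$. Since $x_{j^*}\ge n^{-1/(2\nu+1)-2\epsilon}$,

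$$CR_n\ge\ell_{j^*}\ge a^{k-1}h^{-\nu}n^{-(\nu+1)/(2\nu+1)-2\epsilon}.$$

As $\epsilon$ is arbitrarily small, (3.3) follows. □

The constructions are considered next.

**LEMMA 6.5.** *Let $m$ be a smooth profile with support in $[b_0/4,1-b_0/4]$ and total variation $O(1)$. Then $|w_i[m]|\le\|m^{(\nu+1)}\|_\infty/n$ and, under* (M2),

$$\sum_iw_i[m]g(t_i)=\Delta m(\tau)+\int mf^{(\nu+1)}+O(\|m'\|_\infty/n).\tag{6.11}$$

*Suppose also that $m(x)=1-\kappa_0(x-s)^2$ for $|x-s|\le(\nu+2)/n$, where $\kappa_0\ge0$. Then for $g=f$ the smoothers* (2.1) *with these weights satisfy*

$$E\hat g_\pm(s)-f^{(\nu)}(s)=\int_s^{\pm\infty}mf^{(\nu+1)}+O(\kappa_0+1/n).\tag{6.12}$$

PROOF. The bound on the weights is the mean value theorem for differences. Summation by parts gives

$$\tilde m(x):=\sum_iw_i[m]e_\nu(t_i-x)=\sum_zm(z)B_\nu(n(z-x)).$$

Here $z$ runs through a lattice of mesh $1/n$, and $B_\nu$ is the centered cardinal B-spline of degree $\nu$. The numbers $B_\nu(n(z-x))$ form a probability distribution on $|z-x|\le(\nu+1)/(2n)$. Its mean is $x$ and, as $\nu\ge2$, its variance is $(\nu+1)/(12n^2)$.

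Hence $\|\tilde m-m\|_\infty\le C\|m'\|_\infty/n$ and $\int|\tilde m-m|=O(1/n)$. The weights annihilate polynomials of degree $\nu$. By Taylor's formula, the left side of (6.11) is therefore $\Delta\tilde m(\tau)+\int\tilde mf^{(\nu+1)}$, which proves (6.11). In the same way,

$$E\hat g_\pm(s)=\sum_{l\le\nu}\mu_l(s)f^{(l)}(s)+\int_s^{\pm\infty}\tilde mf^{(\nu+1)} .$$

Immediately to the right of $s$, the function $\tilde m(x)$ equals both $\sum_{l\le\nu}\mu_l(s)(s-x)^{\nu-l}/(\nu-l)!$ and $1-\kappa_0\{(x-s)^2+(\nu+1)/(12n^2)\}$. Comparing coefficients gives (6.12). □

**LEMMA 6.6.** *Let $a^{k+1}\le h=o(a)$, with $nh$ an integer.*

(a) *The profiles $m_1(\cdot-s)$ give* (W1), *$\hat\tau-\tau=O_p(h)$ and $R_n=O(a^{k-1}/h)$.*

(b) *If $a\le b\le b_0$ and $nbh^{2\nu}\ge1$, the profiles $(m_1+m_2)(\cdot-s)$ give* (W1), (W2), *$\hat\tau-\tau=O_p(h)$, $R_n=O(a^{k-1}b)$ and $\hat\Delta(\hat\tau)-\Delta=O_p(a^{k-1}b)$.*

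PROOF. Apply (6.12) with $\kappa_0=\kappa$ in (a) and $\kappa_0=0$ in (b). By the vanishing moments, $m_1$ contributes $O(a^k)$ to the integral. So does $m_2$, since $|m_2|\le C\kappa h^2\le Ca^k$. Both contributions vanish if $f^{(\nu+1)}$ is constant, which gives (W2) in (b). Further,

$$\|w[m_1]\|^2\le\frac C{na^{2\nu+1}}=Ca^{2k},\qquad\|w[m_2]\|^2\le\frac{C\kappa^2h^{2-2\nu}b}n\le C(a^{k-1}b)^2 .$$

This proves the bounds for $R_n$.

Suprema will be bounded by the elementary inequality

$$\sup_IF^2\le2|I|^{-1}\int_IF^2+2|I|\int_IF'^2.\tag{6.13}$$

For $\psi\in\{\varphi,q\}$ and real $t$, (6.11) gives

$$\sum_iw_i[\psi((\cdot-t)/a)]y_i=\Delta\psi((\tau-t)/a)+U_\psi(t)+O(1/(na)),\tag{6.14}$$

where $U_\psi$ is the sum of the integral and the noise term. The integral is $O(a^k)$, and its derivative in $t$ is $O(a^{k-1})$. The $j$th derivative of the noise term has variance $O(a^{2k-2j})$. Applying (6.13) on intervals of length $a$ gives $\sup_Q|U_\psi|=O_p(a^{k-1/2})$ and

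$$\sup_{|t-\tau|\le a}\{|U_\psi(t)|+a|U_\psi'(t)|\}=O_p(a^k).\tag{6.15}$$

Let $Z(s)$ be the noise term generated by $m_2$. Extend the errors to an i.i.d. sequence on $\mathbb Z$, and put

$$\xi(t)=\sum_iw_i[q((\cdot-t)/h)]\varepsilon_i,\qquad G(u,v)=\kappa h^2\sum_l\varphi\Big(\frac{lh-v}b\Big)\xi((l+u)h).$$

Then $Z((l+u)h)=G(u,lh)$ for integers $l$ and $0\le u<1$. For $j'\le1$ and $j\le2$, the variable $\partial_u^{j'}\partial_v^jG$ involves $O(nb)$ errors, with coefficients $O(\kappa h^{1-\nu}b^{-j}/n)$. Its variance is thus $O(a^{2k-2}b^{2-2j})$.

Apply (6.13) in $u\in[0,1]$, and then in $v$ on intervals of length $b$. This gives $\sup_S|Z|=o_p(1)$ and, uniformly for $|s-\tau|\le a$,

$$Z(s)=O_p(a^{k-1}b),\qquad Z(s\pm h)-Z(s)=O_p(a^{k-1}h).\tag{6.16}$$

The contribution of $m_2$ to the mean and the remainders $O(1/(na))$ are all $O(a^{k-1}h)$. Hence $\hat\Delta(s)=\Delta m_1(\tau-s)+o_p(1)$ uniformly on $S$. Since $m_1(0)=1$ and $m_1\le5/8$ outside $[-a/8,a/8]$, the error $y=|\hat\tau-\tau|$ is at most $a/8$ with probability tending to 1.

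If $h\le y\le a/8$, compare $\hat\tau$ with the midpoint that is closer to $\tau$ by $h$. By the monotonicity of $\varphi$, (6.15) and (6.16),

$$\Delta\kappa hy\le\Delta\{m_1(y-h)-m_1(y)\}\le O_p(a^{k-1}h).\tag{6.17}$$

As $\kappa h\asymp a^{k-1}$, it follows that $y=O_p(h)$. Inserting this into (6.14)–(6.16) gives the bound for $\hat\Delta(\hat\tau)$. □

PROOF OF SUFFICIENCY IN THEOREM 3.1. In case (i) put

$$b=\max\{a,\min(b_0,1/(nh^{2\nu}))\},$$

and let $h'$ be $(nb)^{-1/(2\nu)}$ rounded up to a multiple of $1/n$. Then $a^{k+1}\le h'=o(a)$, $h'=O(h)$ and $a^{k-1}b=O(r)$. Lemma 6.6(b) applies with $h'$ in place of $h$.

In case (ii), (3.2) and $r\to0$ give $h\ge a^{k-1}$ eventually, while $h=o(a)$. Lemma 6.6(a) applies after rounding. □

PROOF OF COROLLARY 3.2. Sufficiency follows from Lemma 6.6(b) with the same choices.

For necessity take $f=0$ and $\tau\in S\cap Q_0$. Then $\hat\Delta(\hat\tau)\ge\hat\Delta(\tau)$, and $\hat\Delta(\tau)$ is normal with mean $\Delta+O(1/n)$ and standard deviation $\sigma\|w\|$. Hence $\|w\|=O(r)$.

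The proof of necessity in Theorem 3.1 now applies with $\bar\mu=O(1/n)$. The first alternative in (6.8) then always gives $\Omega=o(a^{k-1}h)$. So $nh^{2\nu}$ cannot tend to zero along any subsequence, and (3.1) follows as before. □

PROOF OF SUFFICIENCY IN THEOREM 3.2. The midpoints will be divided into interleaved groups. Within a group the oscillating part of the weights is periodic in $s$, so that its noise cancels from comparisons. A small additional noise term selects one of the groups near $\tau$ at random.

*Step 1: construction.* Increasing $\alpha$ if necessary, assume $\alpha>1/(2\nu+1)$. Let $r=n^{-\beta}$ and $J=\lceil\log n\rceil$, and let $h$ be $n^{-\alpha}$ rounded up to a multiple of $J/n$. Put $d=n^{\epsilon-1/(2\nu+1)}$. By strictness in (3.3), one can choose $\epsilon>0$ and then $\epsilon'>0$ so that $h=o(d)$, $d=o(a)$ and

$$a^k+\kappa d^2+\kappa h^{1-\nu}(d/n)^{1/2}+r\{d+1/(nd)+1/\eta(d)\}=O(rn^{-3\epsilon'}).\tag{6.18}$$

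Indeed, for $\epsilon=0$ the third term has order $a^{k-1}h^{-\nu}n^{-(\nu+1)/(2\nu+1)}$ and dominates the second.

Let $d'=u_0d-h$ and $z_l=2ld'/J$. Group $l$ consists of the $s_j\in S\cap(z_l-d',z_l+d']$ with $j\equiv l\pmod J$. The groups partition $S$. For $s$ in group $l$ put $s'=(s-rz_l)/(1-r)$, and use the profile

$$\begin{aligned}m_s(x)={}&(1-r)\varphi\Big(\frac{x-s'}a\Big)-\kappa a^2q\Big(\frac{x-s}a\Big)\\&+r\varphi\Big(\frac{x-z_l}d\Big)+\kappa h^2\sum_{j\in\mathbb Z}\varphi\Big(\frac{s+jh-z_l}d\Big)q\Big(\frac{x-s}h-j\Big).\end{aligned}\tag{6.19}$$

Finally add $rn^{-\epsilon'}\zeta_l$ to $\hat g_+(s)$. Here $\zeta_l$ is a difference of order $\nu+2$ of consecutive observations to the right of $Q$, scaled to variance 1. Different groups use disjoint observations, which is possible since there are $O(J/d)=o(n)$ groups. Up to means of size $O(n^{-\nu-2})$, the $\zeta_l$ are independent and standard normal.

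*Step 2: smoothing risk.* One has $m_s=1$ on $[s-h/4,s+h/4]$, and

$$\int_s^{\pm\infty}m_s=(1-r)(s'-s)+r(z_l-s)=0 .$$

Hence (6.12) gives (W2). Since $|s'-s|\le rd$, it also shows that the bias is $O(a^k+rd)$ on $\mathcal F$. The weights of $m_s$ have norm $O(a^k+r/\eta(d)+\kappa h^{1-\nu}(d/n)^{1/2})$. Thus $R_n=O(r)$.

*Step 3: the selected group.* By (6.11), (6.18) and the normal tail bound, uniformly on $S$,

$$\hat\Delta(s)=\Delta m_s(\tau)+rn^{-\epsilon'}\zeta_l+O_p(rn^{-2\epsilon'}).$$

The first line of (6.19) never exceeds $1-r$. Therefore

$$m_s(\tau)\le1-r\{1-\varphi((\tau-z_l)/d)\}+O(\kappa h^2),$$

while $m_s(\tau)=1+O(\kappa d^2)$ if $|z_l-\tau|\le u_0d$.

Fix $0<u<u_0$. Since $\max_l|\zeta_l|=O_p(\sqrt{\log n})$, the group containing $\hat\tau$ satisfies $|z_l-\tau|\le(u_0+u)d$ with probability tending to 1. There are $O(J)$ such groups. With probability tending to 1, their $\zeta_l$ differ pairwise by more than $n^{-\epsilon'/2}$. By exchangeability, the largest of these $\zeta_l$ has $|z_l-\tau|\le(u_0-u)d$ with probability tending to $(u_0-u)/(u_0+u)$. In that case, apart from an event of vanishing probability, this group contains $\hat\tau$, and $\tau\in(z_l-d',z_l+d')$.

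*Step 4: location within the group.* On this event, if $|\hat\tau-\tau|\ge h$, the midpoint closer to $\tau$ by $h$ belongs to the same group as $\hat\tau$. The second line of (6.19) and the term $\zeta_l$ are identical at the two points and cancel exactly. For the first line, (6.14) and (6.15) apply, with $\varphi((\tau-s')/a)=1$ at both points. As in (6.17),

$$\Delta\kappa h|\hat\tau-\tau|\le O_p(a^{k-1}h).$$

Since $u$ is arbitrarily small, $\hat\tau-\tau=O_p(h)$. □

## 7. Proofs for Section 4

PROOF OF THEOREM 4.1. (a) Let $\xi_\pm(t)$ be the errors of $\check g_\pm(t)$ when $g=f$. By Lemma 6.5 they are normal with mean and standard deviation $O(a^k)$. Hence $\int_Q|\xi_\pm|^p=O_p(a^{kp})$.

Let $\tilde m_t$ be the function $\tilde m$ from the proof of Lemma 6.5, formed with the profile $\varphi((\cdot-t)/a)$. Both smoothers are exact for polynomials of degree $\nu$, so

$$\begin{aligned}\check g_+(t)-g^{(\nu)}(t)&=\xi_+(t)+\Delta\tilde m_t(\tau)1_{\{t<\tau\}},\\ \check g_-(t)-g^{(\nu)}(t)&=\xi_-(t)-\Delta\tilde m_t(\tau)1_{\{t\ge\tau\}}.\end{aligned}$$

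The jump thus affects the error of $\tilde g$ only between $\tau$ and $\tilde\tau$. Now $\tilde m_t(\tau)$ is bounded, and it equals 1 for $|t-\tau|\le u_0a/2$. The integral of the $p$th power of the jump contribution therefore lies between $c\min(|\tilde\tau-\tau|,a)$ and $C|\tilde\tau-\tau|$. Since $a^{kp}=o(a)$, Minkowski's inequality gives (a).

(b) If $p\le1+1/k$, combine (a) with Lemma 6.6(a) for $h\asymp a^{k+1}$.

For the converse, take $\tau$ in the interior of $Q_0$ and $\tau'=\tau+\gamma a^{k+1}$. The function $\Delta\{e_\nu(\cdot-\tau)-e_\nu(\cdot-\tau')\}$ is $O(\gamma a^{k+\nu})$ on $[\tau,\tau']$. To the right of $\tau'$ it is a polynomial in $t-\tau'$ whose $l$th coefficient is $O(\gamma a^{k+\nu-l})$.

For small $\gamma$, Lemma 6.1 therefore provides an $f\in\mathcal F$, vanishing on $[0,\tau']$, such that the laws of the data under

$$g_1=\Delta e_\nu(\cdot-\tau)\quad\text{and}\quad g_2=f+\Delta e_\nu(\cdot-\tau')$$

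have total variation distance at most $\frac12$. On $[\tau,\tau')$ one has $g_1^{(\nu)}-g_2^{(\nu)}=\Delta$. Under one of the two laws, any estimator thus has integrated $p$th power error at least $(\Delta/2)^p\gamma a^{k+1}$ with probability at least $\frac14$. The rate $a^{kp}$ requires $kp\le k+1$.

(c) By (a) and Corollary 3.1, the rate can be attained exactly when $a^{1+k/\nu}=O(a^{kp})$. □
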